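# Generalized centro-symmetric solutions of matrix equation $AXB=C$ when the reflection is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equations $AXB=C$, $PXP=X$, where the reflection $P$ is also unknown and only the dimensions $r,s$ of its eigenspaces are given. Let $a,b$ be the dimensions of the null spaces of $A,B^*$, and let $d$ be the dimension of their intersection. Every consistent real or complex equation with nullities $a,b$ has such a solution if and only if $\min(r,s)\le a+b$. When $\min(r,s)>a+b$, we prove for each complex pair $A,B$ that almost every consistent $C$ admits such a solution if $(r-a-b)(s-a-b)\le a^2+b^2-d^2$, and almost none does otherwise. Over the reals this inequality is still necessary. It is sufficient if the five parameters are even, and for all parities once both factors are increased by 12. In particular, for $m\ge2$, the least $n$ such that every complex $m\times m$ matrix is a compression of a centro-symmetric matrix of order $n$ is $\lceil 6m/5\rceil$.

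**Keywords** Matrix equation · Generalized centro-symmetric solution · Reducing subspace · Quiver representation · Dilation

## 1 Introduction

We begin with notation. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The conjugate transpose, column space and null space of a matrix $M$ are $M^*$, $R(M)$ and $N(M)$. Matrices carry the inner product $tr(Y^*X)$. For subspaces $S,T$ of $\mathbb F^n$, let $S\otimes T$ be the span of the matrices $uv^*$ with $u\in S$, $v\in T$. Thus $X\perp S\otimes T$ means $XT\perp S$. If $T\subset S$, we write $S\ominus T=S\cap T^\perp$. A subspace *reduces* $X$ if it is invariant under $X$ and $X^*$.

For $A\in\mathbb F^{m\times n}$, $B\in\mathbb F^{n\times p}$ and $C\in\mathbb F^{m\times p}$, consider

$$AXB=C. \tag{1}$$

We call $C$, or the equation, *consistent* if (1) has a solution in $\mathbb F^{n\times n}$. Throughout,

$$U=R(A^*),\qquad V=R(B),\qquad H=U+V,$$

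and $a,b,d$ are the codimensions of $U,V,H$. So $a=\dim N(A)$, $b=\dim N(B^*)$ and $d=\dim(N(A)\cap N(B^*))$.

**Definition 1.1** Let $r,s\ge1$ and $r+s=n$. A *reflection of type $(r,s)$* is a matrix $P=P^*=P^{-1}$ over $\mathbb F$ whose eigenvalues $1,-1$ have multiplicities $r,s$. A matrix $X$ with $PXP=X$ is *generalized centro-symmetric* with respect to $P$. A *solution of type $(r,s)$* is a solution of (1) having this property for some reflection of type $(r,s)$.

The centro-symmetric matrices correspond to the exchange matrix $P=J$, which has type $(\lceil n/2\rceil,\lfloor n/2\rfloor)$. We ask which types of symmetry an equation can accommodate.

**Problem I** Find all $r,s,a,b$ such that every consistent equation (1) with nullities $a,b$ has a solution of type $(r,s)$.

**Problem II** Given $A,B,r,s$, decide whether (1) has a solution of type $(r,s)$ for almost every consistent $C$.

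Here "almost every" refers to Lebesgue measure on the vector space of consistent right-hand sides.

For a given $P$ the constrained equation is linear and well understood. Cvetković-Ilić [2] and Peng, Hu and Zhang [3] gave solvability conditions. Liang, You and Dai [1] gave a finite iteration that decides solvability and finds a solution. Itzá-Ortiz and Martínez-Avendaño [4] dilated a matrix to one similar to a centro-symmetric matrix, assuming that certain equations in its blocks have a solution of full rank. Pati [5] and An and Đoković [6] used geometric and topological methods to produce zero patterns by unitary similarity. We know of no earlier treatment of Problems I and II.

Our main tool for Problem II is Schofield's criterion for subrepresentations of quivers [7]. The closest result is due to Reineke [8, Proposition 3.4], who reduced this criterion to one quadratic inequality for generalized Kronecker quivers, in a range that includes square matrices. Applied to $(I,X,X^*)$ and combined with our Lemma 2.2, his result gives the special case $\mathbb F=\mathbb C$, $U=V$ of Theorem 3.1, and hence the complex part of Corollary 3.2.

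A general pair $A,B$ raises three further difficulties. It leads to a quiver with six vertices, and a dimension count need not suffice beyond Kronecker quivers [8, Example 5.1]. Some subrepresentations do not give solutions of (1). Finally, Schofield's criterion does not supply real solutions.

The paper is arranged as follows. Section 2 shows that the answer to Problem I is $\min(r,s)\le a+b$ over both fields. Section 3 solves Problem II completely over $\mathbb C$. Over $\mathbb R$ it solves Problem II for even parameters, and up to a bounded shift of the threshold for the others. Section 4 gives examples.

## 2 The solution of Problem I

Put

$$\mathcal N=\{Z:AZB=0\}=(U\otimes V)^\perp=U^\perp\otimes\mathbb F^n+\mathbb F^n\otimes V^\perp .$$

If $C=AX_0B$, the solutions of (1) form the coset $X_0+\mathcal N$. Let $\mathcal S$ be the set of $X_0$ whose coset contains a solution of type $(r,s)$, that is, a matrix with a reducing subspace of dimension $r$. It depends on $A,B$ only through $U,V$.

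The first lemma is a geometric form of the solvability condition for a fixed $P$ (compare [2, 3]).

**Lemma 2.1** *Let $E,F$ be the eigenspaces of a reflection $P$. The coset $X_0+\mathcal N$ contains a matrix commuting with $P$ if and only if*

$$X_0(V\cap E)\perp U\cap F,\qquad X_0(V\cap F)\perp U\cap E. \tag{2}$$

*Proof* Let $\mathcal C=E\otimes E+F\otimes F$ be the space of matrices commuting with $P$. A matrix in $\mathcal C^\perp$ has the form $Y=Y'+Y''$ with $Y'\in E\otimes F$, $Y''\in F\otimes E$. Its column space is $R(Y')\oplus R(Y'')$, and likewise for the adjoints. Hence $Y\in U\otimes V$ if and only if $Y',Y''\in U\otimes V$. Therefore

$$(\mathcal C+\mathcal N)^\perp=(U\cap E)\otimes(V\cap F)\ \oplus\ (U\cap F)\otimes(V\cap E). \tag{3}$$

Condition (2) says that $X_0$ is orthogonal to this space. □

When $r,s\ge d$, let $\mathcal W$ be the set of pairs $(W_+,W_-)$ of orthogonal subspaces of $H$ with dimensions $r-d$ and $s-d$.

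**Lemma 2.2** *Let $r,s\ge d$. Then $X_0\in\mathcal S$ if and only if some $(W_+,W_-)\in\mathcal W$ satisfies*

$$X_0(V\cap W_+)\perp U\cap W_-,\qquad X_0(V\cap W_-)\perp U\cap W_+. \tag{4}$$

*Proof* If (2) holds, choose $W_+\subset E\cap H$ and $W_-\subset F\cap H$ of the required dimensions.

Conversely, assume (4). The space $T=H\ominus(W_+\oplus W_-)$ has dimension $d$, so there is an isometry $\phi$ of $T$ onto $H^\perp$. Put

$$E=W_+\oplus\{t+\phi t:t\in T\},\qquad F=W_-\oplus\{t-\phi t:t\in T\}.$$

These are orthogonal spaces of dimensions $r,s$, with $E\cap H=W_+$ and $F\cap H=W_-$. Since $U,V\subset H$, (2) follows. □

The next proof uses the fact that a map whose image is a cone is onto if it is a submersion at one of its zeros. This device is familiar from pole placement [11].

**Lemma 2.3** *If $0\le k\le a+b-d$, every coset of $\mathcal N$ contains a matrix with a reducing subspace of dimension $k$.*

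*Proof* Choose $N_1\subset U^\perp$ and $N_2\subset V^\perp$ with $N_1\cap N_2=0$, such that $G=N_1+N_2$ has dimension $k$. Let $Z$ be an invertible operator on $G$ mapping $G\ominus N_2$ onto $N_1$. Then $Z^*$ maps $G\ominus N_1$ onto $N_2$. Extend $Z$ by zero on $G^\perp$. Since $ZV\subset N_1$, we have $Z\in\mathcal N$.

Consider

$$\Psi(Q,D,M)=QDQ^*+M,$$

where $Q^*Q=I$, the matrix $D$ is reduced by $G$, and $M\in\mathcal N$. We must show that $\Psi$ is onto. Its image is closed under positive scalar multiples, and $\Psi(I,Z,-Z)=0$. So it is enough to show that its differential at this point is onto.

Let $Y$ be orthogonal to the image of the differential, for the real part of the inner product. By (3), relative to $G\oplus G^\perp$,

$$Y=\begin{pmatrix}0&Y_1\\Y_2^*&0\end{pmatrix},\qquad R(Y_1)\subset G\ominus N_1,\quad R(Y_2)\subset G\ominus N_2 .$$

For every $L:G\to G^\perp$, the image also contains

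$$KZ-ZK=\begin{pmatrix}0&ZL^*\\LZ&0\end{pmatrix},\qquad K=\begin{pmatrix}0&-L^*\\L&0\end{pmatrix}.$$

Thus $\mathrm{Re}\,tr[L(Z^*Y_1+ZY_2)]=0$ for all $L$, and $Z^*Y_1+ZY_2=0$. The two terms have their columns in $N_2$ and $N_1$, respectively, so both vanish. Hence $Y=0$. □

**Theorem 2.1** *Let $\mathbb F=\mathbb R$ or $\mathbb C$.*

(i) *If $\min(r,s)\le a+b$, every consistent equation (1) has a solution of type $(r,s)$.*

(ii) *If $\min(r,s)>a+b$ and $N(A)\perp N(B^*)$, there is a consistent $C$ for which (1) has no solution of type $(r,s)$.*

*Consequently the answer to Problem I is $\min(r,s)\le a+b$.*

*Proof* (i) Replacing $P$ by $-P$, assume $r\le s$. Lemma 2.3 covers $r\le a+b-d$. So let $r=a+b-d+k$ with $0<k\le d$.

Compressing $X_0$ to $H$ does not change its coset. Inside $H$ the three codimensions are $a-d,b-d,0$. By Lemma 2.3 in $H$, we may therefore assume that $X_0$ acts on $H$ and has a reducing subspace $G\subset H$ of dimension $a+b-2d$.

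Let $S$ be spanned by $k$ orthonormal eigenvectors of $X_0+X_0^*$ in $H\ominus G$, a space of dimension $s+k$. Then $W_+=G\oplus S$ has dimension $r-d$, and

$$W_++X_0W_++X_0^*W_+=G+S+X_0S$$

has dimension at most $r-d+k\le r$. Its orthogonal complement in $H$ contains a subspace $W_-$ of dimension $s-d$. This pair satisfies (4).

(ii) Put $G=U\cap V$, so that $V=U^\perp\oplus G$, and let $\pi$ be the orthogonal projection onto $G$. Let $X_0$ be a single nilpotent Jordan block on $G$ and zero on $G^\perp$. Every $X\in X_0+\mathcal N$ satisfies $XV\subset V$ and $\pi Xv=X_0\pi v$ for $v\in V$.

Suppose that $E$ and $F=E^\perp$ reduce $X$, and that both have dimension greater than $a+b$. Then $\pi(V\cap E)$ and $\pi(V\cap F)$ are invariant under the Jordan block, so one contains the other. Say $\pi(V\cap E)\subset\pi(V\cap F)$.

As $G$ has codimension $a+b$, there is a nonzero $v\in E\cap G$. Write $v=\pi w$ with $w\in V\cap F$. Then $0=v^*w=v^*\pi w=\|v\|^2$, a contradiction. □

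## 3 The solution of Problem II

By Theorem 2.1 we may assume that

$$x=r-a-b>0,\qquad y=s-a-b>0 .$$

Put

$$\delta=a^2+b^2-d^2-xy .$$

We use the standard facts on images, fibres, smooth partitions and triangulations of semialgebraic sets [12]. When $\mathbb F=\mathbb C$, the dimension of such a set means half its real dimension. The empty set has dimension $-\infty$. The set $\mathcal S$ is semialgebraic, so it has full measure if and only if it is dense. Since it is a union of cosets of $\mathcal N$, it is null, or of full measure, exactly when the corresponding set of consistent $C$ is.

A *configuration* is a pair $(W_+,W_-)\in\mathcal W$ together with subspaces

$$V_\pm\subset V\cap W_\pm,\qquad U_\pm\subset U\cap W_\pm, \tag{5}$$

where $V_+,U_+,V_-,U_-$ have dimensions $r-b,\ r-a,\ s-b,\ s-a$. Every pair in $\mathcal W$ extends to a configuration. A configuration is *degenerate* if some inclusion in (5) is proper. Let $\mathcal Z(X)$ be the set of configurations with

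$$XV_+\perp U_-,\qquad XV_-\perp U_+. \tag{6}$$

By Lemma 2.2, $X\in\mathcal S$ implies $\mathcal Z(X)\ne\emptyset$. Conversely, $X\in\mathcal S$ if $\mathcal Z(X)$ contains a nondegenerate configuration.

**Lemma 3.1** *For every $U,V$, the set of configurations has dimension at most $rs-d^2$, and the set of degenerate ones has dimension less than $rs-d^2$.*

*Proof* Write $H=W_+\oplus T\oplus W_-$. A smooth curve in $\mathcal W$ through $(W_+,W_-)$ has the form $(Q(\tau)W_+,Q(\tau)W_-)$, where $Q(\tau)$ is an isometry of $H$ and $Q(0)=I$. Its velocity is identified with the strictly lower block triangular part of $K=Q'(0)=-K^*$. Hence

$$\dim\mathcal W=(r-d)(s-d)+d(r-d)+d(s-d)=rs-d^2 .$$

A nondegenerate configuration is determined by its pair, so only the second assertion remains.

Let $T_1,T_2,T_3,T_4$ be the orthogonal complements in $H$ of

$$V+W_+,\qquad U+W_+,\qquad V+W_-,\qquad U+W_- .$$

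Put $t_i=\dim T_i$ and $(k_1,k_2,k_3,k_4)=(r-b,r-a,s-b,s-a)$. The four corresponding intersections in (5) have dimensions $k_i+t_i$. The configurations over the pair therefore form a set of dimension $\sum k_it_i$, and they are degenerate exactly when some $t_i>0$.

Fix $t_1,\dots,t_4$, not all zero, and take a smooth curve along which these numbers are constant. Each $v\in V\cap W_+$ extends to a smooth curve $v(\tau)=Q(\tau)w(\tau)$ with $v(\tau)\in V$ and $w(\tau)\in W_+$. Differentiation gives $Kv\in V+W_+$, that is, $Kv\perp T_1$. The same holds for the other intersections. Using $K^*=-K$ for the last two, we see that $K$ is orthogonal to

$$\mathcal L_1=T_1\otimes(V\cap W_+),\qquad \mathcal L_2=T_2\otimes(U\cap W_+),$$

$$\mathcal L_3=(V\cap W_-)\otimes T_3,\qquad \mathcal L_4=(U\cap W_-)\otimes T_4 .$$

These spaces consist of strictly lower block triangular matrices. So the pairs with the given $t_i$ have codimension at least $\dim\sum\mathcal L_i$ in $\mathcal W$.

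Since $U+V=H$, we have $T_1\cap T_2=T_3\cap T_4=0$. Thus

$$\dim\sum\mathcal L_i=\sum t_i(k_i+t_i)-\iota,\qquad \iota=\dim[(\mathcal L_1+\mathcal L_2)\cap(\mathcal L_3+\mathcal L_4)] .$$

The configurations in question have dimension at most $rs-d^2-\sum t_i^2+\iota$. The intersection defining $\iota$ lies in $(T_1+T_2)\otimes(T_3+T_4)$, so

$$\iota\le(t_1+t_2)(t_3+t_4)\le\sum t_i^2 .$$

Suppose that both inequalities are equalities. Then all $t_i$ are equal, hence positive, and $uv^*\in\mathcal L_1+\mathcal L_2$ for nonzero $u\in T_1$, $v\in T_3$. Since $T_1\cap T_2=0$, this forces $uv^*\in\mathcal L_1$, so $v\in V$. But $T_3\perp V$. Therefore $\iota<\sum t_i^2$. □

We next show that $\mathcal Z(X)$ is large. A *quiver* is a finite directed graph; ours have no oriented cycles. A *representation* assigns a vector space $R_i$ to each vertex and a linear map $R_i\to R_j$ to each arrow $i\to j$. Its dimension is the vector $(\dim R_i)$. A *subrepresentation* is a family of subspaces $S_i\subset R_i$ preserved by these maps. Put

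$$\chi(g,h)=\sum_i g_ih_i-\sum_{i\to j}g_ih_j .$$

Write $g\hookrightarrow e$ if every complex representation of dimension $e$ has a subrepresentation of dimension $g$. Having one is a Zariski-closed condition, so it suffices to test general representations.

The following lemma is Schofield's theorem [7]; see also [8, Theorem 2.1].

**Lemma 3.2** *For vectors $e,f$ of nonnegative integers, $e\hookrightarrow e+f$ if and only if $\chi(g,f)\ge0$ for all $g\hookrightarrow e$. In particular, $g\hookrightarrow e$ implies $\chi(g,e-g)\ge0$.*

From now on we use the quiver with arrows

$$1\to3,\quad 2\to3,\quad 3\to4,\quad 4\to5,\quad 4\to6,\quad 1\to5,\quad 2\to6,$$

and the vectors

$$e=(r-b,\ r-a,\ r-d,\ r,\ r,\ r),\qquad f=(s,\ s,\ s,\ s-d,\ s-a,\ s-b).$$

A matrix $X$ defines a representation of dimension $e+f$ on the spaces $(V,U,H,H,U,V)$. Its first three maps are inclusions. The next two are the orthogonal projections $\Pi_U,\Pi_V$, and the last two are $\Pi_UX$ and $\Pi_VX^*$. The substitution

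$$(S_1,\dots,S_6)=(V_+,\ U_+,\ W_+,\ H\ominus W_-,\ U\ominus U_-,\ V\ominus V_-) \tag{7}$$

identifies its subrepresentations of dimension $e$ with $\mathcal Z(X)$. Indeed, the third arrow expresses $W_+\perp W_-$, the last two express (6), and the other four express (5).

**Lemma 3.3** *If $0\le d\le b\le a$, $0<x\le y$ and $\delta\ge0$, then $e\hookrightarrow e+f$ and $\chi(e,f)=\delta$.*

*Proof* For any vector $g$,

$$\chi(g,f)=dg_3+(s-d)g_4-(s-a)(g_1+g_4-g_5)-(s-b)(g_2+g_4-g_6). \tag{8}$$

Taking $g=e$ gives $\delta$. Now let $g\hookrightarrow e$. We must show that (8) is nonnegative.

*Step 1: we may assume $g_4=g_5=g_6$.* In a general representation of dimension $e$, identify $R_4,R_5,R_6$ through the invertible maps $4\to5$ and $4\to6$. A subrepresentation of dimension $g$ then has $S_4\subset S_5\cap S_6$.

The vectors of $S_1$ sent into $S_4$ by the map $1\to5$ form a space of dimension at least $\tilde g_1=\max(0,g_1+g_4-g_5)$. The same holds for $S_2$ and $2\to6$, with $\tilde g_2=\max(0,g_2+g_4-g_6)$. No arrow enters 1 or 2, so

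$$\tilde g=(\tilde g_1,\tilde g_2,g_3,g_4,g_4,g_4)\hookrightarrow e .$$

By (8), $\chi(g,f)\ge\chi(\tilde g,f)$. We may thus replace $g$ by $\tilde g$.

*Step 2: constraints on $g$.* Put $h=e-g$, $c=a+b$ and $w=c-d$. Define

$$a'=g_4-g_2,\qquad b'=g_4-g_1,\qquad d'=g_4-g_3,\qquad x'=g_1+g_2-g_4,$$

and $c'=a'+b'$, $w'=c'-d'$. Define $a'',b'',\dots$ from $h$ in the same way, so that $a=a'+a''$, and so on. Some doubly primed numbers may be negative, but

$$h_1=a''+x'',\qquad h_2=b''+x'',\qquad h_3=w''+x'',\qquad h_4=c''+x''$$

are nonnegative.

In a general representation the first three maps are injective, so $0\le d'\le\min(a',b')$. The images of $1\to5$ and $2\to6$ span $R_4$, because $e_1+e_2\ge e_4$. So do the images of $2\to6$ and $3\to4$, because $e_2+e_3\ge e_4$. Both properties pass to the quotient representation. They give

$$x''\ge0,\qquad t:=h_2+h_3-h_4=b''+x''-d''\ge0 .$$

By Lemma 3.2,

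$$\Phi:=-\chi(g,h)=a'b''+b'a''-d'd''+x'(c''+w''+x'')\le0 .$$

Expansion verifies the two identities

$$\Phi=(a'-d')h_2+(b'-d')h_1+d'h_3+x'(c''+w''+x'')-w'x'', \tag{9}$$

$$\Phi=(a'-d')h_2+(x'+d')t+b'a''+x'c''+(x'a''-a'x''). \tag{10}$$

Also, (8) becomes

$$\chi(g,f)=(a-b)a'+(b-d)c'+dw'-yx'. \tag{11}$$

This is nonnegative when $x'\le0$, so assume $x'>0$.

*Step 3: three linear inequalities.* We claim that

$$xw'\ge x'w,\qquad xc'\ge x'c,\qquad xa'\ge x'a. \tag{12}$$

The first three terms of (9) are nonnegative, so

$$x'(w''+h_4)=x'(c''+h_3)\le w'x''\le c'x'' .$$

Hence $x'w''\le w'x''$ and $x'c''\le c'x''$. These are the first two inequalities.

Suppose the third fails. Equivalently $x'a''>a'x''$, or $a''x>ax''$. In particular $a''>0$. By (10),

$$b'a''+x'c''<0 .$$

Thus $c''<0$, so $b''<0$ and $b'>b$. Since $h_2\ge0$ gives $c''\ge a''-x''$, we get $(b+x')a''<x'x''$. Consequently

$$(b+x')ax''<(b+x')a''x<x'x''x .$$

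It follows that $x''>0$ and $ab<x'(x-a)$. Hence $x>a$, and since $x'\le x$,

$$x^2>ax+ab\ge a^2+b^2 .$$

This contradicts $x^2\le xy\le a^2+b^2-d^2$, and (12) is proved.

Finally, $(a-b)a+(b-d)c+dw=a^2+b^2-d^2$. Substituting (12) into (11) gives $\chi(g,f)\ge x'\delta/x\ge0$. □

The next proof describes subrepresentations as zeros of a section, as in Crawley-Boevey [9]. It then uses the classical degree-doubling correspondence between complex and even real Grassmannians. Fehér and Matszangosz [10] have applied that correspondence to real enumerative problems, including one of quiver type.

**Lemma 3.4** *Assume the hypotheses of Lemma 3.3. If $\mathbb F=\mathbb R$, assume also that $r,s,a,b,d$ are even. Then $\dim\mathcal Z(X)\ge\delta$ for every $X$.*

*Proof* Let $\mathcal M_{\mathbb F}(e,f)=\prod_i Gr(e_i,\mathbb F^{e_i+f_i})$, with tautological bundles $\mathbf S_i$ and quotient bundles $\mathbf Q_i$. A representation gives a section of

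$$\mathcal E_{\mathbb F}(e,f)=\bigoplus_{i\to j}\mathrm{Hom}(\mathbf S_i,\mathbf Q_j),$$

whose zeros are its subrepresentations of dimension $e$. The dimension of the base minus the rank of the bundle is $\chi(e,f)=\delta$. Over $\mathbb C$ the zero set is nonempty by Lemma 3.3, so its dimension is at least $\delta$. By (7), this proves the complex case.

Now let $\mathbb F=\mathbb R$. The halved parameters also satisfy Lemma 3.3. The sections coming from representations span every fibre of $\mathcal E_{\mathbb C}(e/2,f/2)$, so a general one is transverse to the zero section. Its zero set is a nonempty closed complex submanifold of a projective manifold, and therefore has nonzero rational homology class. Hence the top Chern class of $\mathcal E_{\mathbb C}(e/2,f/2)$ is nonzero over $\mathbb Q$.

There is a degree-doubling ring isomorphism

$$H^*(Gr(k,\mathbb C^{l});\mathbb Q)\ \cong\ H^*(Gr(2k,\mathbb R^{2l});\mathbb Q)$$

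taking the Chern classes of $\mathbf S,\mathbf Q$ to their Pontryagin classes (see [10]). It extends to products by the Künneth formula.

The tensor product of two real bundles of even rank is orientable. So $\mathcal M=\mathcal M_{\mathbb R}(e,f)$ and $\mathcal E=\mathcal E_{\mathbb R}(e,f)$ are orientable. For oriented plane bundles with Euler classes $\xi,\eta$, the tensor product splits into plane bundles with Euler classes $\eta+\xi$ and $\eta-\xi$. By the splitting principle, the Euler class of the real bundle $\mathrm{Hom}(\mathbf S_i,\mathbf Q_j)$ is

$$\pm\prod_{\mu,\nu}(\eta_\nu^2-\xi_\mu^2),$$

where $\xi_\mu^2,\eta_\nu^2$ are the Pontryagin roots of $\mathbf S_i,\mathbf Q_j$. The top Chern class of its complex counterpart is the same product of differences of Chern roots. Thus the isomorphism carries our nonzero Chern class to the Euler class of $\mathcal E$, up to sign.

Let $k$ be the rank of $\mathcal E$. Its Euler class vanishes on $\mathcal M\setminus\mathcal Z(X)$, where the bundle has a nowhere zero section. By the exact sequence of the pair and Poincaré–Lefschetz duality,

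$$0\ne H^k(\mathcal M,\mathcal M\setminus\mathcal Z(X);\mathbb Q)\cong H_\delta(\mathcal Z(X);\mathbb Q).$$

The compact semialgebraic set $\mathcal Z(X)$ therefore has dimension at least $\delta$. □

**Theorem 3.1** *Let $A,B$ be arbitrary and $\min(r,s)>a+b$. Consider the inequality*

$$(r-a-b)(s-a-b)\le a^2+b^2-d^2. \tag{13}$$

(i) *If (13) fails, then over either field the consistent $C$ admitting a solution of type $(r,s)$ form a set of measure zero.*

(ii) *Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ with $r,s,a,b,d$ even. If (13) holds, almost every consistent $C$ admits a solution of type $(r,s)$.*

*Proof* For a fixed configuration, (6) says that $X$ is orthogonal to $U_-\otimes V_+\oplus U_+\otimes V_-$. This space has dimension

$$q=(r-b)(s-a)+(r-a)(s-b)=rs-d^2-\delta .$$

By Lemma 3.1, the set of pairs $(X,z)$ with $z\in\mathcal Z(X)$ has dimension at most $n^2+\delta$. The pairs with $z$ degenerate form a set of dimension less than $n^2+\delta$.

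(i) The projection of the first set contains $\mathcal S$. If $\delta<0$, then $\dim\mathcal S<n^2$.

(ii) Replacing $P$ by $-P$ and taking adjoints in (1) if necessary, assume $x\le y$ and $b\le a$. By the second bound, for almost every $X$ the degenerate part of $\mathcal Z(X)$ has dimension less than $\delta$. By Lemma 3.4, $\mathcal Z(X)$ then contains a nondegenerate configuration. Hence $X\in\mathcal S$. □

The parity assumption can be removed at a cost independent of the dimensions.

**Theorem 3.2** *Let $\mathbb F=\mathbb R$ and $\min(r,s)>a+b$. If*

$$(r-a-b+12)(s-a-b+12)\le a^2+b^2-d^2, \tag{14}$$

*then almost every consistent $C$ admits a solution of type $(r,s)$.*

*Proof* Put $\rho=(a^2+b^2-d^2)^{1/2}$, so that $a+b\ge\rho\ge13$. We show that any $X_0$ lies in the closure of $\mathcal S$. We may move $X_0$ within its coset.

If $G$ reduces $X_0$, consider the problem for $X_0|_{G^\perp}$ with any null spaces $N_1\subset U^\perp\cap G^\perp$ and $N_2\subset V^\perp\cap G^\perp$. A correction allowed in this smaller problem, extended by zero on $G$, belongs to $\mathcal N$.

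Use Lemma 2.3 to split off a reducing line in this way if $r$ is odd, and then another if $s$ is odd. Assign these lines to the eigenvalues $1$ and $-1$ of $P$, respectively. The remaining problem has an even type $(r_0,s_0)$. Intersecting the null spaces with the remaining space lowers the sum of their dimensions by at most 4.

Next choose a basis of the intersection of the two null spaces and extend it to a basis of each. This gives three groups of vectors: the common ones, and those belonging to only one of the two spaces. We make all three group sizes even by deleting at most two vectors from the bases. If the common group is even, delete one vector from each odd group. If it is odd, first delete a common vector from one of the bases, so that it joins an odd group if there is one. At most one odd group then remains, and we delete a vector from it.

We obtain even parameters $a_0\le a$, $b_0\le b$, $d_0\le d$ with $a_0+b_0\ge a+b-6$. Define $x_0,y_0,\rho_0$ from the new parameters. Then $x_0\le x+6$ and $y_0\le y+6$.

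On $\alpha,\beta\ge d_0$, the function $(\alpha^2+\beta^2-d_0^2)^{1/2}$ is 1-Lipschitz in each variable. So $\rho_0\ge\rho-6$. By the Cauchy–Schwarz inequality and (14),

$$\sqrt{(x+6)(y+6)}\le\sqrt{(x+12)(y+12)}-6\le\rho_0 .$$

Thus Theorem 2.1(i) or Theorem 3.1(ii) applies to the smaller problem, and its solvable matrices are dense. Restoring the lines shows that $X_0$ is a limit of elements of $\mathcal S$. □

**Corollary 3.1** *If $N(A)=N(B^*)$, then "almost every" can be replaced by "every" in Theorems 3.1(ii) and 3.2.*

*Proof* Here $U=V=H$, so (4) is the closed condition $X_0W_\pm\perp W_\mp$. Since $\mathcal W$ is compact, $\mathcal S$ is closed. It is also dense. □

A *compression* of $X$ is a matrix $B^*XB$ with $B^*B=I$. Let $\nu_{\mathbb F}(m)$ be the least $n$ such that every matrix in $\mathbb F^{m\times m}$ is a compression, over $\mathbb F$, of a centro-symmetric matrix of order $n$.

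**Corollary 3.2** *For $m\ge2$,*

$$\nu_{\mathbb C}(m)=\lceil 6m/5\rceil,\qquad \lceil 6m/5\rceil\le\nu_{\mathbb R}(m)\le12\lceil m/10\rceil .$$

*Proof* All reflections of type $(\lceil n/2\rceil,\lfloor n/2\rfloor)$ are unitarily similar to $J$ (orthogonally, over $\mathbb R$). So we need a solution of this type for $A=B^*=(I_m,0)$, where $a=b=d=n-m$.

Over $\mathbb C$, Theorems 2.1 and 3.1 and Corollary 3.1 show that one exists for all $C$ exactly when

$$\lfloor n/2\rfloor\le2d\qquad\text{or}\qquad(\lceil n/2\rceil-2d)(\lfloor n/2\rfloor-2d)\le d^2 .$$

For $n\ge2$ this is equivalent to $n\le6d$, that is, to $5n\ge6m$. The condition is also necessary over $\mathbb R$.

For $m=10j$ and $n=12j$, the parameters $r=s=6j$ and $a=b=d=2j$ are even, so the real solution exists. For other $m$, pad $C$ with zeros. □

## 4 Several examples

**Example 1** Take $A,B$ from [1, Example 1]. There $n=6$, both matrices have rank 5, and the given $P$ has type $(2,4)$. By (3), any fixed reflection of this type imposes at least six independent linear conditions on a consistent $C$. But $\min(r,s)=a+b=2$. By Theorem 2.1, every consistent $C$ has a real solution for a suitable reflection of the same type.

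**Example 2** Let $r=s=2$, $A=(I_3,0)$ and $B=I_4$. Then $a=1$, $b=d=0$, and (13) is an equality. Almost every complex $3\times4$ matrix $C$ therefore admits a solution of type $(2,2)$. By the proof of Theorem 2.1(ii),

$$C=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&0\end{pmatrix}$$

admits none. So the exceptional set in Theorem 3.1(ii) can be nonempty.

**Example 3** Let $r=s=n/2$ and $\operatorname{rank}A=\operatorname{rank}B=k$. By (3), a single $P$ can serve all consistent $C$ only if $k/n\le1/2$. When $P$ may depend on $C$, our results give the following necessary and sufficient conditions over $\mathbb C$.

| Pairs $A,B$ | Consistent $C$ | Condition |
|---|---|---|
| all | every | $k/n\le 3/4$ |
| $N(A)=N(B^*)$ | every | $k/n\le 5/6$ |
| $N(A)\cap N(B^*)=0$ | almost every | $k/n\le (2+\sqrt2)/4$ |

Over $\mathbb R$ the first line is exact. In the other two, the largest permitted $k$ differs from the complex value by a bounded amount.

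## 5 Conclusions

We have treated the reflection in the generalized centro-symmetric problem for $AXB=C$ as an unknown of prescribed type. Over both fields, all consistent equations with nullities $a,b$ are solvable exactly when $\min(r,s)\le a+b$. Beyond this range, inequality (13) separates almost sure solvability from almost sure unsolvability for every complex pair $A,B$. The answer does not depend on the nonzero principal angles between the two null spaces.

The same dichotomy holds over $\mathbb R$ for even parameters. For other real parameters we have not decided the cases in which (13) holds and (14) fails. Our proofs establish the existence of $P$ and do not give an efficient method for finding it. Once a real $P$ is known, the iteration of [1] computes $X$.
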